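\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Fprod}{\mathcal{F}_{\mathrm{prod}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{A One-Qubit Proof of the Rank-One Constraint\\ for Variational Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removing the entangling gates from a variational quantum circuit restricts the functions it can compute. Seksaria, Desu, and Prabhakar showed that, for a diagonal readout, the Fourier coefficients on each subset of qubits then form a tensor of rank at most one. Their proof expands the output into $2^N$ products, determines which of them contribute to the subset, and sums the contributions. We prove the same theorem without this expansion. Splitting off one qubit writes the tensor as a vector times the tensor of a smaller circuit, and induction does the rest. The proof consists of two identities and uses no earlier result. The same split gives a test of whether a given qubit must be entangled.
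\end{abstract}

\section{\label{sec:intro}Introduction}
One of the first choices in building a variational quantum circuit (VQC) is whether to include entangling gates. Seksaria, Desu, and Prabhakar~\cite{seksaria2026} propose to make this choice from the Fourier coefficients of the target. Their test rests on the rank-one constraint, Theorem~1 of Ref.~\cite{seksaria2026}. This work gives a simpler proof of that theorem, for any number of qubits, any depth and any observable diagonal in a product basis.

We use one observation in two ways. If no entangling gate acts on a qubit, the output is an affine function of that qubit's Pauli-$Z$ expectation, and the two coefficients are outputs of the rest of the circuit.

\textbf{Representability.} A circuit without entangling gates still has none after a wire is deleted. The observation therefore reduces the theorem to the same statement with one qubit fewer (Sec.~\ref{sec:representability}).

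\textbf{Isolated qubits.} The observation also holds when the other qubits are entangled among themselves. It then gives a rank condition for a single qubit, which detects some targets that the test on subsets misses (Sec.~\ref{sec:isolated}).

\section{\label{sec:representability}Representability}
This section proves the rank-one constraint from the definitions and compares the argument with the original one.

\subsection{Motivation}
Schuld, Sweke, and Meyer~\cite{schuld2021} describe the output of a VQC as a Fourier series in its inputs. Casas and Cervera-Lierta~\cite{casas2023} observe that local gates generate a product of univariate series. Shaya and Pira~\cite{shaya2026} give a quantitative version for two qubits with readout $Z\otimes Z$, bounding the distance from product functions by the entangling power of the gates.

For a general diagonal readout, the output is a sum of up to $2^N$ products, and a sum of rank-one tensors usually has higher rank. The content of the theorem is that here it does not. The proof in Ref.~\cite{seksaria2026}, the only earlier one we know, follows each term of the sum and finds a common factor. We avoid forming the sum.

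Our tool is the splitting of a function of signs $z_q=\pm1$ as $A+z_qB$, with $A$ and $B$ independent of $z_q$. This splitting, and induction on it, are standard in the analysis of Boolean functions~\cite{odonnell2014}. Grouping Fourier modes by their support is also classical, as a case of the Hoeffding decomposition~\cite{hoeffding1948}. What we add is the application of the splitting to the rank-one constraint.

\subsection{Setup and notation}
We work in the model of Ref.~\cite{seksaria2026}. The qubits are labelled by $[N]=\{0,\ldots,N-1\}$, and each starts in $\ket0$. In each of $L$ layers, qubit $q$ receives its own input through $R_y(x_q)=\exp(-ix_qY/2)$, and gates that do not depend on $x$ follow. The output is
\begin{equation}
f(x)=\bra{\psi(x)}M\ket{\psi(x)},
\end{equation}
where $\ket{\psi(x)}$ is the final state and the observable $M$ is diagonal in a product basis. We write all matrices in that basis. Thus $M$ is an arbitrary real diagonal matrix, and $Z_q=\mathrm{diag}(1,-1)$ on qubit $q$.

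In a \emph{product ansatz} every gate acts on one qubit, so $\ket{\psi(x)}=\bigotimes_q\ket{\psi_q(x_q)}$. We denote by $\Fprod$ the set of outputs of such circuits, on any number of qubits.

Since $R_y(t+2\pi)=-R_y(t)$, every output is a continuous function on the torus $\T^N=(\R/2\pi\Z)^N$. With the normalised measure, its Fourier coefficients are
\begin{equation}
c_f(\ell)=\int_{\T^N}f(x)\,e^{-i\ell\cdot x}\,dx,\qquad \ell\in\Z^N.
\end{equation}
For non-empty $S\subseteq[N]$, the \emph{Fourier coefficient tensor} $C_f^{(S)}$ holds the coefficients $c_f(\ell)$ with $\ell_q\neq0$ for $q\in S$ and $\ell_q=0$ for $q\notin S$. It has one index $\ell_q$ for each $q\in S$. A tensor has \emph{rank at most one} if it is an outer product of complex vectors, which may be zero.

We let each index run over $\Z\setminus\{0\}$. Ref.~\cite{seksaria2026} uses the range $\{\pm1,\ldots,\pm L\}$. Our statement covers that case, because an outer product remains one when its indices are restricted.

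\subsection{Rank-one constraint}

\begin{theorem}[Rank-one constraint~\cite{seksaria2026}]
\label{thm:rank-one}
If $f\in\Fprod$, then $\rank C_f^{(S)}\leq1$ for every non-empty set $S$ of qubits.
\end{theorem}

\begin{proof}
We use induction on $|S|$. For $|S|=1$ the tensor is a vector. Otherwise pick $q\in S$ and write $M=I_q\otimes A+Z_q\otimes B$, with $A$ and $B$ real and diagonal. Taking expectations in the product state gives
\begin{equation}
f=a+f_q\,b,
\label{eq:split}
\end{equation}
where $f_q=\langle Z_q\rangle$ depends only on $x_q$, and $a=\langle A\rangle$ and $b=\langle B\rangle$ are outputs of the product ansatz on the other qubits. As $a$ and $b$ do not depend on $x_q$, the modes with $\ell_q\neq0$ come from $f_q\,b$ alone, and
\begin{equation}
C_f^{(S)}=C_{f_q}^{(\{q\})}\otimes C_b^{(S\setminus\{q\})}.
\label{eq:recursion}
\end{equation}
The first factor is a vector, and the second is an outer product by induction.
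\end{proof}

Both identities can be checked entry by entry. If $M_0$ and $M_1$ are the diagonal blocks of $M$ in which qubit $q$ reads $0$ and $1$, then $A=(M_0+M_1)/2$ and $B=(M_0-M_1)/2$. Write $\ell=(k,m)$, where $k=\ell_q$ and $m$ holds the other frequencies. Integrating Eq.~\eqref{eq:split} against $e^{-i\ell\cdot x}$, over $x_q$ first, gives
\begin{equation}
c_f(k,m)=c_{f_q}(k)\,c_b(m),\qquad k\neq0.
\label{eq:entries}
\end{equation}
Eq.~\eqref{eq:recursion} is this equality for those $m$ that are non-zero exactly on $S\setminus\{q\}$.

\subsection{Comparison with the original proof}
Both proofs start from the fact that the state is a product. From there, Ref.~\cite{seksaria2026} takes four steps.
\begin{enumerate}
\item \emph{Expand the output.} The observable is written as $\sum_\alpha w_\alpha Z^\alpha$ over all $2^N$ Pauli-$Z$ products, and the expectation of each is factorised. This gives a closed form for $f$ (Eqs.~(1), (6) and (7) there).
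\item \emph{Transform every term.} Each term is multiplied out as a product of up to $N$ univariate Fourier series.
\item \emph{Select the terms.} Only those with $\supp(\alpha)\supseteq S$ survive. Within each, a qubit is treated according to whether it lies in $S$, in $\supp(\alpha)\setminus S$, or outside $\supp(\alpha)$.
\item \emph{Sum again.} The $2^{N-|S|}$ surviving terms share an outer product, and their weights combine into a scalar $W_S$.
\end{enumerate}
In our proof, the two-term identity of Eq.~\eqref{eq:split} and its Fourier transform replace steps 1 and 2. Steps 3 and 4 disappear. The qubits outside $S$ are never examined: they stay inside $b$ until the induction reaches a vector, whose entries do not matter. No closed form for $f$, sum over $\alpha$ or scalar $W_S$ is needed.

The original proof is itself short and elementary, so the saving in length is small. The simplification is that a computation over all Pauli-$Z$ products becomes an induction on one qubit.

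\section{\label{sec:isolated}Isolated qubits}
Eq.~\eqref{eq:split} needs less than a product ansatz. This section records a consequence, which is not used in the proof above.

\subsection{One-qubit witness}
Call qubit $q$ \emph{isolated} if no multi-qubit gate acts on it. For $g\in L^2(\T^N)$, let $T_q(g)$ be the matrix with entries $c_g(k,m)$, with rows indexed by $k=\ell_q\neq0$ and columns by all $m\in\Z^{N-1}$. Following Ref.~\cite{seksaria2026}, put
\begin{equation}
\rho_1(T)=\inf_{\rank R\leq1}\|T-R\|_F^2 .
\end{equation}
If $T$ has finitely many non-zero entries and singular values $\sigma_1\geq\sigma_2\geq\cdots$, then $\rho_1(T)=\sum_{j\geq2}\sigma_j^2$ by the Eckart--Young theorem~\cite{eckart1936}.

\begin{corollary}[One-qubit witness]
\label{cor:witness}
Let $f$ be the output of a circuit in which qubit $q$ is isolated. Then $\rank T_q(f)\leq1$, and every target $f^*\in L^2(\T^N)$ satisfies
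\begin{equation}
\|f^*-f\|_{L^2}^2\;\geq\;\rho_1\big(T_q(f^*)\big).
\end{equation}
\end{corollary}

\begin{proof}
The state is $\ket{\psi_q(x_q)}\otimes\ket{\phi}$, where $\ket\phi$ does not depend on $x_q$. Hence Eq.~\eqref{eq:split} holds with $a=\bra\phi A\ket\phi$ and $b=\bra\phi B\ket\phi$, and Eq.~\eqref{eq:entries} makes $T_q(f)$ an outer product. Keeping only the modes with $\ell_q\neq0$ in Parseval's identity gives $\|f^*-f\|_{L^2}^2\geq\|T_q(f^*)-T_q(f)\|_F^2\geq\rho_1(T_q(f^*))$.
\end{proof}

The Parseval step is that of Proposition~1 in Ref.~\cite{seksaria2026}. A related rank argument underlies the dimension witnesses of Bowles, Quintino, and Brunner~\cite{bowles2014} for independent devices.

\subsection{Worked example}
Take $N=2$ and $f^*=\cos x_0+\sin x_0\cos x_1$. The only subset with $|S|\geq2$ is $\{0,1\}$. Its tensor is that of $\sin x_0\cos x_1$ and has rank one, so Theorem~\ref{thm:rank-one} does not exclude $f^*$. However, the non-zero part of $T_0(f^*)$, with rows $k=1,-1$ and columns $m=-1,0,1$, is
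\begin{equation}
\frac14\begin{pmatrix}-i&2&-i\\ i&2&i\end{pmatrix},
\end{equation}
whose squared singular values are $1/2$ and $1/4$. By Corollary~\ref{cor:witness}, every product ansatz has mean squared error at least $1/4$. A single encoding layer with $M=Z_0$ outputs $\cos x_0$ and attains this value.

Rank one on every subset is therefore necessary for a product ansatz but not sufficient. This qualifies step~3 of the diagnostic in Sec.~2.5 of Ref.~\cite{seksaria2026}, which treats it as sufficient. The cause is the one given there for the error bound not being tight: all subsets containing a qubit must use the same vector for it. The matrix $T_q$ tests that requirement directly.

\section{\label{sec:conclusion}Conclusion}
The rank-one constraint follows from splitting off one qubit at a time. Each split removes one vector from the Fourier coefficient tensor and leaves the tensor of a smaller product ansatz (Eq.~\eqref{eq:recursion}). This proves Theorem~\ref{thm:rank-one} at full strength without expanding the output. A single split also bounds the error of leaving one chosen qubit isolated, whatever gates act on the others (Corollary~\ref{cor:witness}).

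\end{document}
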